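\documentclass[sigconf,nonacm]{acmart}
\usepackage{cleveref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ad}{\mathbf{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\bar\sigma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Quantum Meet-in-the-Middle with Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Optimal Guessing Costs for Independent Key Halves and a Spectral Lower Bound for Dependent Ones}

\begin{abstract}
Probabilistic advice can make the expected quantum speedup for key guessing super-quadratic. This is known for unstructured keys, where enumeration is the best classical attack. We study keys that admit a meet-in-the-middle attack, in the query model where the two sides of the attack are black-box tables over a large range with a single collision.

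When the advice on the two key halves is independent, we determine the optimal expected classical and quantum costs up to absolute constants. This is the counterpart of Montanaro's theorem on search with advice. When the attacker may cut the key at any position, we determine both exponents for product advice over bounded alphabets. For i.i.d.\ coordinates the speedup exponent then tends to $\frac32H_{2/3}/H_{3/4}$. Super-quadratic speedups thus survive this structure, but only for very skewed advice.

For dependent halves we prove a quantum lower bound for an arbitrary set of candidate keys, in terms of the spectral norms of small submatrices. It shows that the R\'enyi entropies of the key and its halves do not determine the quantum cost. For i.i.d.\ symmetric symbol pairs and constant success probability, it yields single-letter upper and lower bounds on the quantum exponent that are within a factor $1.1$. In that setting dependence never lowers the classical exponent, while it lowers the quantum one whenever the maximal correlation exceeds $\frac12$.
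\end{abstract}
\maketitle

\section{Introduction}
An attacker rarely regards all keys as equally likely. Biased key generation and side-channel leakage both leave a distribution $P$ on the key space, the \emph{advice}. If the secret is accessible only through a test for candidates, the value of this advice is well understood. Write $G$ for the rank of the secret in likelihood order. The optimal classical cost is $\E_P[G]$, and Montanaro~\cite{Mon} proved that the optimal quantum cost is $\Theta(\E_P[\sqrt G])$. The ratio $s$ of their logarithms can be far above $2$. Bashiri et al.~\cite{BGMN} bounded it by R\'enyi entropies, and Schubert et al.~\cite{SPKSM} showed how to compute it at finite size.

Schubert et al.\ name two limits of this theory. The first is \emph{structure}: when enumeration is not the best classical attack, an exponent measured against enumeration overstates the quantum advantage. They therefore confine their applications to seeds and black-box ciphers. The second is \emph{dependence}, since their advice must be a product distribution.

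We address both limits for the most common generic form of structure. In a \emph{meet-in-the-middle} attack~\cite{DH} the key is a pair $(x,y)$, and the secret is recognized by an equation $f(x)=g(y)$. Double encryption is the standard example. Classically one tabulates both sides, and quantumly one runs a claw-finding walk~\cite{Amb,Tani}. Keys are no longer tested one at a time, so the cost of a set of candidates depends on its shape as well as its size. The standard algorithms search rectangles $A\times B$. The likely keys, however, form a staircase when the halves are independent, and can form any bipartite graph when they are not.

For independent halves the optimal cost is again the square-root moment of a rank, once each key is weighted by $(G_XG_Y)^{-1/3}$. Here $G_X$ and $G_Y$ are the ranks of its halves. Writing $\Gamma$ for the resulting weighted rank, the quantum cost is
\[
 \Theta\bigl(\E_P[\sqrt\Gamma]+\E_P[\sqrt{G_X}]+\E_P[\sqrt{G_Y}]\bigr).
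\]
For an arbitrary candidate set $E$ we prove that
\[
 \Omega\Bigl(\sqrt{|E|}\,\big/\,\bigl(\sigma(E)^{1/3}\log 2|E|\bigr)\Bigr)
\]
quantum queries are necessary. Here $\sigma(E)$ is the largest spectral norm of a submatrix of area at most $|E|$ in the adjacency matrix of $E$. Up to the logarithm, this contains the lower bounds for Grover search and for balanced claw finding. It also shows that some leakage of a quarter of the key's entropy is worthless to a quantum attacker, while other leakage with the same entropies saves an exponential factor in the key length.

\paragraph{Contributions and roadmap.}
\Cref{sec:setup} defines the query model, and \Cref{sec:surv} reduces lower bounds to a combinatorial construction. \Cref{sec:indep} treats independent advice, first for a fixed split (\Cref{thm:fixed}) and then for a split that the attacker may move (\Cref{thm:mov}). \Cref{sec:dep} proves the spectral bound (\Cref{thm:spec}), our main technical result. \Cref{sec:iid} turns it into a single-letter bound and gives an attack that exploits dependence (\Cref{thm:iid}). These last two bounds coincide for shared subkeys, but we do not close the gap between them in general. \Cref{sec:apps} evaluates the exponents.

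\paragraph{Related work.}
Quantum search with side-channel advice was developed by Martin et al.~\cite{MMOS}, and Kotukh~\cite{Kot} added per-key and depth-limited costs. Like~\cite{Mon,BGMN,SPKSM}, these works concern unstructured search. Without advice, the complexity of claw finding is known~\cite{AS,Amb,Zhang,Tani}, and Kaplan~\cite{Kap} applied it to double encryption. Meet-in-the-middle attacks on sparse secrets include~\cite{Sti,May,HKM}. Our movable split follows Coppersmith's splitting idea, described in~\cite{Sti}, and our classical lower bounds are the usual generic counting argument~\cite{Sho}.

Belovs and Rosmanis~\cite{BR} characterize problems such as claw finding on a given graph by an optimization problem with a variable for every pair of a query set and a certificate. A version for planted distributions appears in~\cite{BBH}. \Cref{lem:surv} is their method, adapted to several splits. Our contribution is the solutions of that optimization problem. The attack in \Cref{sec:iid} amplifies over sub-rectangles as in~\cite{BDH}. It chooses them by random coding, as in the Gray--Wyner problem~\cite{GW} and Dubiner's bucketing codes~\cite{Dub}.

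\section{Setup and the speedup exponent}\label{sec:setup}
\paragraph{The guessing problem.}
A \emph{split} of a finite key space $K$ assigns to each key a left part and a right part, which together determine the key. Each split comes with two tables, indexed by the left and by the right parts. Their positions are called \emph{cells} and hold values in $\Zb_M$. In an \emph{instance with secret $z$}, the left and right cells of $z$ hold the same value in every split, and no other two cells of one split agree. A query reads one cell, and quantum queries may be made in superposition. We consider two models.
\begin{itemize}
\item \emph{Fixed split:} $K=X\times Y$, with the single split $z=(x,y)$.
\item \emph{Movable split:} $K$ is a product of $m$ alphabets of size at most $b$, where $b\ge2$. The splits are $(z_{\le i},z_{>i})$ for $1\le i\le m$, as in a cascade of $m$ keyed rounds.
\end{itemize}

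\paragraph{Cost model and the exponent.}
Algorithms confirm their answer by reading a colliding pair of cells, which costs two queries. For a zero-error algorithm, let $t(z)$ be its expected number of queries on the worst instance with secret $z$. The minimum of $\E_P[t]$ is $W_C$ for classical and $W_Q$ for quantum algorithms. The \emph{speedup exponent} is $s=\ln W_C/\ln W_Q$. For $E\subseteq K$, let $Q(E)$ be the number of quantum queries needed to find the secret with probability $\frac23$, given that it lies in $E$.

\paragraph{Standing assumptions.}
Only queries are counted, and memory is unrestricted. The range is large: $M\ge2^{n+6}|V|^2$, where $V$ is the set of all cells and $n$ is the number of splits. Logarithms are natural unless stated otherwise. We write $(a)_+=\max(a,0)$, and use throughout the ramp $\varphi(a)=\min(1,(a-1)_+)$.

\paragraph{Known results.}
We rely on the following.
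\begin{itemize}
\item[(F1)] With bounded error, one can find a collision in a rectangle $A\times B$ or report that there is none, using $O((|A||B|)^{1/3}+\sqrt{|A|}+\sqrt{|B|})$ queries~\cite{Tani}.
\item[(F2)] The OR of decision problems with bounded-error quantum query complexities $c_1,c_2,\dots$ has complexity $O((\sum c_i^2)^{1/2})$~\cite{Rei}.
\item[(F3)] A procedure with verifiable output and success probability at least $\eps$ can be amplified to constant success with $O(\eps^{-1/2})$ calls~\cite{BHMT}.
\item[(F4)] Let $H_\alpha(P)=\frac1{1-\alpha}\ln\sum_zP(z)^\alpha$. For $r>0$, Ar{\i}kan~\cite{Ari} gives
$0\le rH_{1/(1+r)}(P)-\ln\E_P[G^r]\le r\ln(1+\ln|K|)$.
\end{itemize}

\paragraph{Weighted ranks.}
Given weights $\omega\colon K\to(0,1]$, order the keys by decreasing $P/\omega$. Let $\Gamma_\omega(z)$ be the total weight of the keys up to and including $z$. For $\omega\equiv1$ this is $G$.

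\begin{lemma}[budgets]\label{lem:budget}
\emph{(i)} Every zero-error quantum algorithm satisfies $Q(\{t\le T\})\le3T$.
\emph{(ii)} If $\tau\ge1$, $C\ge1$ and $Q(\{\tau\le T\})\le CT$ for all $T\ge1$, then $W_Q=O(C\,\E_P[\tau])$.
\emph{(iii)} If $\tau\ge1$ and $\omega(\{\tau\le T\})\le CT^p$ for all $T\ge1$, then $\E_P[\Gamma_\omega^{1/p}]\le(C+1)^{1/p}\,\E_P[\tau]$.
\end{lemma}
\begin{proof}
(i) is Markov's inequality. For (ii), run the algorithms for $T=1,2,4,\dots$ until an answer is confirmed. Once $T\ge\tau(z)$, each stage fails with probability at most $\frac13$ while the cost only doubles.

For (iii), the initial segment $\{\Gamma_\omega\le CT^p+1\}$ is either all of $K$ or has weight at least $CT^p$. By the choice of the order, it has at least the probability of any set of no larger weight. Hence $P(\tau\le T)\le P(\Gamma_\omega\le(C+1)T^p)$ for every $T$.
\end{proof}

\section{The reduction to survival functions}\label{sec:surv}
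Partition the splits into $g$ groups. For the fixed split, $g=1$. A set $S\subseteq V$ \emph{exposes} a key if it contains a left cell and a right cell of that key from the same group. A \emph{survival function} for $E$ is a family $\alpha_S\in[0,1]^E$, indexed by $S\subseteq V$, such that $\alpha_\emptyset\equiv1$ and $\alpha_S(z)=0$ whenever $S$ exposes $z$. It gives a lower bound if no single cell changes it by much.

\begin{lemma}[after~\cite{BR,BBH}]\label{lem:surv}
Let $w\ge0$ be weights on $E$, and let $\alpha$ be a survival function with
\[
 \sum_{z\in E}w(z)\bigl(\alpha_S(z)-\alpha_{S\cup\{j\}}(z)\bigr)^2\le\Lambda
 \quad\text{for all }S\subseteq V,\ j\in V.
\]
Then $Q(E)=\Omega\bigl(g^{-1}2^{-g/2}\sqrt{w(E)/\Lambda}\bigr)$.
\end{lemma}
\noindent The proof is in Appendix~\ref{app:surv}. Simple survival functions already give the following.

\begin{corollary}\label{cor:easy}
For the fixed split, $Q(E)=\Omega(|E|^{1/3})$, and $Q(E)=\Omega(|E|^{1/2})$ if all keys of $E$ share one half. For the movable split, $Q(E)\ge|E|^{1/3}\,b^{-O(\sqrt m)}$.
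\end{corollary}
\begin{proof}
Take $w\equiv1$. If all keys share $y$, then $\alpha_S(x,y)=\one[x\notin S]$ has $\Lambda=1$. In general, put $R=|E|^{1/3}$ and $\alpha_S=(1-|S|/R)_+$ on unexposed keys. If two cells expose at most $e$ keys, then $\Lambda\le2(|E|/R^2+eR)\le4eR$. For the fixed split, $e=1$.

For the movable split, form at most $\lceil\sqrt m\rceil$ groups of at most $\lceil\sqrt m\rceil$ consecutive splits. A left and a right cell of one group fix all but at most $\lceil\sqrt m\rceil$ coordinates, so $e\le b^{\lceil\sqrt m\rceil}$.
\end{proof}

\section{Independent advice: the optimal costs}\label{sec:indep}
\subsection{The fixed split}
Identify the elements of $X$ and $Y$ with their ranks under the marginals, so that $G_X=x$ and $G_Y=y$. Put $\omega(x,y)=(xy)^{-1/3}$ and $\Gamma=\Gamma_\omega$.

\begin{theorem}[fixed split]\label{thm:fixed}
For every advice, $W_C=\Theta(\E_P[G_X+G_Y])$. If $P=P_X\times P_Y$, then
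\[
 W_Q=\Theta\bigl(\E_P[\sqrt\Gamma]+\E_P[\sqrt{G_X}]+\E_P[\sqrt{G_Y}]\bigr).
\]
The constants are absolute.
\end{theorem}

The lower bound rests on an inequality of Kraft type. Let $X_i$ and $Y_j$ consist of the ranks in $[2^i,2^{i+1})$ and $[2^j,2^{j+1})$, and call $B_{ij}=X_i\times Y_j$ a \emph{block}.

\begin{lemma}\label{lem:kraft}
Every $E\subseteq X\times Y$ satisfies $\omega(E)=O(Q(E)^2)$.
\end{lemma}
\begin{proof}
Use the weight $w=2^{-(i+j)/3}\ge\omega$ on $B_{ij}$. For $h\ge i$ put $n_h=|S\cap X_h|$ and
\[
 r_{ihj}=2^{(i+h)/6+j/3},\qquad \kappa_{ij}=\max_{h\ge i}\varphi(n_h/r_{ihj}).
\]
Define $\kappa'_{ij}$ with the roles of $X$ and $Y$ exchanged. On unexposed keys of $B_{ij}$ let $\alpha_S=(1-\kappa_{ij})(1-\kappa'_{ij})$. Adding a cell has two effects, and by symmetry we bound each for one side.

\emph{Exposure.} Add $y\in Y_j$, and let $i$ be least with $\kappa_{ij}<1$. If there is no such $i$, no surviving key is exposed. Otherwise $n_h<2r_{ihj}$ for all $h\ge i$, so the surviving keys that become exposed have weight at most
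\[
 \sum_{h\ge i}n_h2^{-(h+j)/3}\le2\sum_{h\ge i}2^{-(h-i)/6}<19.
\]

\emph{Ramps.} Add $x\in X_h$. Then $\kappa_{ij}$ changes by at most $1/r_{ihj}$, and only if $i\le h$ and $n_h/2<r_{ihj}<n_h+1$. As $r_{ihj}\ge1$, this leaves at most six values of $j$ for each $i$. Since $w(B_{ij})\le2^{2(i+j)/3}$, the weighted squared change is at most $6\sum_{i\le h}2^{-(h-i)/3}<30$.

Hence \Cref{lem:surv} applies with $\Lambda=2(19+30)$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:fixed}]
\emph{Classical cost.} Reading the two tables alternately in rank order costs at most $2\max(x,y)$. For the lower bound, draw the instance uniformly given the secret. Until the collision is read, every new value is uniform among the unused ones. So the algorithm follows a random sequence of cells whose law does not depend on the secret. It must reach both $x$ and $y$, which takes at least $\max(\E_P[G_X],\E_P[G_Y])$ queries on average.

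\emph{Quantum lower bound.} \Cref{lem:budget}(i) and \Cref{lem:kraft} give $\omega(\{t\le T\})=O(T^2)$. Thus $\E_P[t]=\Omega(\E_P[\sqrt\Gamma])$ by \Cref{lem:budget}(iii). For fixed $y$, \Cref{cor:easy} gives $|\{x:t(x,y)\le T\}|=O(T^2)$. The conditional law of $x$ is $P_X$, so $\E_P[t\mid y]=\Omega(\E_P[\sqrt{G_X}])$. The third term is symmetric.

\emph{Quantum upper bound.} For each nonempty block, let $\Gamma_{ij}$ be a median of the values of $\Gamma$ on the preceding block $B^-_{ij}=B_{(i-1)_+,(j-1)_+}$. That block has at least $2^{i+j}/4$ keys. Each has weight at least $2^{-(i+j)/3}$ and, by independence, is at least as likely as any key of $B_{ij}$. A block precedes at most four blocks. Using the keys above the median for the first inequality and those below it for the second, we obtain
\begin{equation}\label{eq:median}
\begin{gathered}
 \sum_{i,j}P(B_{ij})\sqrt{\Gamma_{ij}}\le32\,\E_P[\sqrt\Gamma],\\
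 \sum_{\Gamma_{ij}\le T^2}2^{2(i+j)/3}\le32\,\omega(\{\Gamma\le T^2\})\le32T^2.
\end{gathered}
\end{equation}
Put $\tau=\sqrt{\Gamma_{ij}}+\sqrt x+\sqrt y$ on $B_{ij}$. The set $\{\tau\le T\}$ is covered by two kinds of rectangles:
\begin{itemize}
\item the blocks with $j/2\le i\le2j$ and $\Gamma_{ij}\le T^2$, which cost $O(2^{(i+j)/3})$ each by (F1);
\item the strips $X_i\times\bigcup_{j<i/2}Y_j$ with $2^i\le T^2$, which cost $O(2^{i/2})$ each, and their mirror images.
\end{itemize}
By \eqref{eq:median}, the squared costs sum to $O(T^2)$.

List these rectangles, and choose one such that those before it and those after it each carry at most half of the sum. Search it by (F1), test the two sublists by (F2), and recurse on a sublist that contains the collision. Reduce the error at depth $d$ to $2^{-d}/20$ per test by repetition. The total cost is $O(\sum_d(d+1)2^{-d/2}T)=O(T)$. Now \Cref{lem:budget}(ii) and \eqref{eq:median} finish the proof.
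\end{proof}

\begin{corollary}[the R\'enyi scale]\label{cor:renyi}
For the fixed split and independent halves, up to additive terms $O(\ln(2+\ln|K|))$,
\begin{align*}
 \ln W_C&=\max\{H_{1/2}(P_X),\,H_{1/2}(P_Y)\},\\
 \ln W_Q&=\max\{\tfrac13H_{3/4}(P),\,\tfrac12H_{2/3}(P_X),\,\tfrac12H_{2/3}(P_Y)\}.
\end{align*}
\end{corollary}
\begin{proof}
\Cref{cor:easy} and \Cref{lem:budget} give $W_Q=\Omega(\E_P[G^{1/3}])$. Conversely, summing over $y$ first shows $\omega(\{xy\le T^3\})\le\frac32T^2(1+\ln|X|)$. By \Cref{lem:budget}(iii),
\[
 \E_P[\sqrt\Gamma]=O(\sqrt{1+\ln|K|})\;\E_P[G_X^{1/3}]\,\E_P[G_Y^{1/3}].
\]
Apply \Cref{thm:fixed}, (F4) and the additivity of $H_{3/4}$.
\end{proof}

\subsection{The movable split}
A fixed split hurts the classical attacker when the unlikely symbols fall mostly into one half. Allowing every cut removes this handicap.

\begin{theorem}[movable split]\label{thm:mov}
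For product advice $P=\prod_{i=1}^mp_i$,
\begin{align*}
 \ln W_C&=\tfrac12H_{2/3}(P)+O(\log mb),\\
 \ln W_Q&=\tfrac13H_{3/4}(P)+O(\sqrt m\log b).
\end{align*}
\end{theorem}
\begin{proof}
\emph{Lower bounds.} As above, a classical algorithm follows a sequence of cells that is independent of the secret. Its first $T$ cells contain a colliding pair for at most $T^2$ keys, so $W_C\ge\E_P[\sqrt G]$. \Cref{cor:easy} and \Cref{lem:budget} give $W_Q\ge b^{-O(\sqrt m)}\E_P[G^{1/3}]$. Apply (F4).

\emph{Upper bounds.} Let $r=\frac12$ classically and $r=\frac13$ quantumly. The tilted law $\widetilde P\propto P^{1/(1+r)}$ is again a product. Given $\theta\le1$, at split $i$ take the prefixes $z_{\le i}$ with $\widetilde P(z_{<i})\ge\theta$ and the suffixes with $\widetilde P(z_{>i})\ge\theta$. There are at most $b/\theta$ and $1/\theta$ of them.

These $m$ rectangles cover every key with $\widetilde P(z)\ge\theta^2$. Indeed, take the largest $i\le m$ with $\widetilde P(z_{<i})\ge\theta$. Either the suffix is empty, or $\widetilde P(z_{\le i})<\theta$ and hence $\widetilde P(z_{>i})>\theta$. Searching all the rectangles costs $O(mb\,\theta^{-2r})$. Decreasing $\theta$ geometrically, as in \Cref{lem:budget}(ii), gives expected cost
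\[
 O\bigl(mb\,\E_P[\widetilde P^{-r}]\bigr)=O\bigl(mb\,e^{rH_{1/(1+r)}(P)}\bigr).\qedhere
\]
\end{proof}

\section{Dependent advice: the spectral bound}\label{sec:dep}
We return to the fixed split and view a nonempty $E\subseteq X\times Y$ as a bipartite graph with $0/1$ adjacency matrix $\Ad$. Define
\[
 \sigma(E)=\max\bigl\{\|\Ad_{A\times B}\|:\ A\subseteq X,\ B\subseteq Y,\ |A||B|\le|E|\bigr\}.
\]
Norms are Euclidean for vectors and spectral for matrices.

\begin{theorem}[spectral lower bound]\label{thm:spec}
For every nonempty $E$,
\[
 \boxed{\;Q(E)=\Omega\biggl(\frac{\sqrt{|E|}}{\sigma(E)^{1/3}\,\log2|E|}\biggr).\;}
\]
\end{theorem}

The survival function must remove the edges at a vertex $y$ before $y$ has many neighbours in $S$. Doing this at every vertex is too expensive, for two reasons. A new cell may be adjacent to many vertices that are about to cross the threshold, and each of those may have many edges. \Cref{lem:price} handles the first problem by discounting such cells through a concave program. \Cref{lem:closure} handles the second through a bootstrap percolation, which the spectral condition keeps subcritical.

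\paragraph{Parameters.}
Our survival function will ignore isolated vertices, so assume $|X|,|Y|\le|E|$. Let $\bs$ be defined like $\sigma(E)$, but with area at most $401|E|$. Cutting such a rectangle into at most $803$ strips of area at most $|E|$ shows $\bs\le29\,\sigma(E)$. Also $1\le\bs\le\sqrt{|E|}$. Put
\[
 k=\bs^{2/3},\qquad R=\sqrt{|E|/k}\ \ge k,\qquad L=3+\ln|E|.
\]
For a vector $v$ on one side and a vertex $a$ on the other, $d_v(a)$ is the sum of $v$ over the neighbours of $a$. Powers of vectors are taken entrywise.

\subsection{Stable prices}
Let $\Phi$ be a convex function with $\Phi'(a)=\min(1,e^{a-L})$. For $\lambda\ge1$ and $S\subseteq X$, fix a maximizer $\xi$ of
\begin{equation}\label{eq:prog}
 \lambda\sum_x\xi_x-k\sum_y\Phi\bigl(d_\xi(y)/k\bigr)
 \quad\text{over}\quad0\le\xi\le\one_S.
\end{equation}
Call $\pi_y=\Phi'(d_\xi(y)/k)\in(0,1]$ the \emph{price} of $y$.

\begin{lemma}[prices]\label{lem:price}
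\emph{(i)} If $x\in S$ and $d_\pi(x)<\lambda$, then $\xi_x=1$.
\emph{(ii)} $\sum_y\pi_y\le\lambda|S|/k+\frac12$.
\emph{(iii)} If $\pi'$ belongs to $S\cup\{j\}$, then $\|\sqrt{\pi'}-\sqrt\pi\|\le\sqrt\lambda/(2k)$.
\end{lemma}
\begin{proof}
The gradient of \eqref{eq:prog} is $\lambda-d_\pi$. This gives (i), and shows that $d_\pi(x)\le\lambda$ whenever $\xi_x>0$. Hence
\[
 \sum_y\pi_yd_\xi(y)=\sum_x\xi_xd_\pi(x)\le\lambda|S|.
\]
So the vertices with $d_\xi(y)\ge k$ contribute at most $\lambda|S|/k$ to (ii). The others contribute at most $|Y|e^{1-L}<\frac12$.

For (iii), let $j\notin S$, and let $e_j$ be the unit vector at $j$. The point $\xi'-\xi'_je_j$ is feasible for $S$, and $\xi+\xi_j'e_j$ is feasible for $S\cup\{j\}$. Adding the two first-order optimality conditions gives
\[
 \sum_y(\pi'_y-\pi_y)\bigl(d_{\xi'}(y)-d_\xi(y)\bigr)\le\xi'_j\sum_{y\sim j}(\pi'_y-\pi_y).
\]
Write $\delta=\sqrt{\pi'}-\sqrt\pi$. Since $\ln\Phi'$ is nondecreasing and $1$-Lipschitz, the left side is at least
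\[
 k\sum_y(\pi'_y-\pi_y)(\ln\pi'_y-\ln\pi_y)\ge4k\|\delta\|^2.
\]
Since $\pi'_y-\pi_y\le2\sqrt{\pi'_y}\,\delta_y$, the right side is at most $2\xi'_j\sqrt{d_{\pi'}(j)}\,\|\delta\|\le2\sqrt\lambda\,\|\delta\|$.
\end{proof}

\subsection{Subcritical closure}
For $\lambda\ge2$, a \emph{seed} is a vector $\beta\in[0,1]^Y$ with $\|\beta\|^2\le2\lambda R/k$.

\begin{lemma}[closure]\label{lem:closure}
There is a map from seeds $\beta$ to vectors $\kappa\in[0,1]^E$ with the following properties.
\begin{itemize}
\item[(i)] $\kappa(x,y)=1$ if $\beta_y=1$ and $d_{\beta^2}(x)\ge\lambda/2$.
\item[(ii)] $\kappa=0$ if $\|\beta\|^2\le\frac12$.
\item[(iii)] The map is $28\,\bs\lambda^{-1/2}$-Lipschitz.
\end{itemize}
\end{lemma}
\noindent The proof is in Appendix~\ref{app:closure}. It marks vertices on both sides, softly, as soon as they have many marked neighbours. A vertex whose mark is still changing therefore has few marked neighbours, and affects few edges.

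\begin{proof}[Proof of \Cref{thm:spec}]
Let $\lambda$ range over $1,2,4,\dots,2^J$, where $J=O(L)$ is least with $2^J>|E|$. For $|S|<R$, let $\xi^\lambda$ and $\pi^\lambda$ come from \eqref{eq:prog} for $S\cap X$. For $\lambda\ge2$ put
\[
 \beta^\lambda=\max\bigl(\sqrt{\pi^\lambda},\sqrt{\pi^{\lambda/2}}\bigr).
\]
This is a seed, by \Cref{lem:price}(ii) and $\lambda R/k\ge2$. Let $\kappa^\lambda$ be its image under \Cref{lem:closure}, and define $\widetilde\kappa^\lambda$ with $X$ and $Y$ exchanged. On unexposed keys set
\[
 \alpha_S=\Bigl(1-\frac{|S|}R\Bigr)\prod_{\lambda\ge2}(1-\kappa^\lambda)(1-\widetilde\kappa^\lambda),
\]
and set $\alpha_S=0$ for $|S|\ge R$. At $S=\emptyset$ all prices equal $e^{-L}$, so $\alpha_\emptyset\equiv1$ by \Cref{lem:closure}(ii).

We bound the Euclidean change when a cell is added. If $|S|+1\ge R$, it is at most $\sqrt{|E|}/R=\sqrt k$. Otherwise the first factor changes by $\sqrt k$. By the two Lipschitz bounds, each of the $2J$ other factors changes by at most
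\[
 28\,\bs\lambda^{-1/2}\cdot\sqrt\lambda/k=28\sqrt k.
\]

It remains to count the surviving keys that the new cell exposes. By symmetry let that cell be $y\in Y$. Define the \emph{level} of $x\in S\cap X$ as the least $\lambda$ with $d_{\pi^\lambda}(x)<\lambda$. It exists because $2^J>|Y|$. Fix $\lambda$ and consider the neighbours of $y$ of that level.
\begin{itemize}
\item Suppose $\pi^\lambda_y<1$. Then $d_{\xi^\lambda}(y)<kL$. Each such neighbour has $\xi^\lambda_x=1$ by \Cref{lem:price}(i), so there are fewer than $kL$ of them.
\item Suppose $\pi^\lambda_y=1$. Such a neighbour $x$ has $1\le d_{\pi^\lambda}(x)<\lambda$, so $\lambda\ge2$. By minimality of the level, $d_{\pi^{\lambda/2}}(x)\ge\lambda/2$. \Cref{lem:closure}(i) gives $\kappa^\lambda(x,y)=1$, so $\alpha_S(x,y)$ is already zero.
\end{itemize}
Thus at most $(J+1)kL$ surviving keys are exposed. Altogether $\Lambda=O(kL^2)$ with $w\equiv1$, and \Cref{lem:surv} proves the theorem.
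\end{proof}

\subsection{Entropies do not determine the cost}
\begin{corollary}\label{cor:exp}
Let $E$ be $d$-regular with $|X|=|Y|=N$ and second singular value $O(\sqrt{d^3/N})$. Then $Q(E)=\Omega(N^{2/3}/\log 2N)$.
\end{corollary}
\begin{proof}
Subtracting the constant matrix $d/N$ from $\Ad$ leaves a matrix of norm $O(\sqrt{d^3/N})$. On a rectangle of area at most $Nd$, the constant matrix has norm at most $\sqrt{d^3/N}$. So $\sigma(E)=O(\sqrt{d^3/N})$.
\end{proof}

Ignoring the advice costs $O(N^{2/3})$, so such advice is useless up to a logarithm. For an example take $X=Y=\mathbb F_q^2$, and compare the uniform distributions on
\[
 E_1=\{x_1=y_1\}\qquad\text{and}\qquad E_2=\{x_2+y_2=x_1y_1\}.
\]
Each reveals one of the four field elements' worth of key. Both graphs are $q$-regular, so all R\'enyi entropies of the key and of its halves agree.

The graph $E_1$ consists of $q$ disjoint complete $q\times q$ graphs. By (F1) and (F3), $Q(E_1)=O(q^{7/6})$. As $\sigma(E_1)=q$, \Cref{thm:spec} matches this up to the logarithm.

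In $E_2$, two distinct points $x$ have one common neighbour if their first coordinates differ, and none otherwise. So $\Ad\Ad^{\mathsf T}$ has eigenvalues $q^2$ (once), $q$ and $0$. \Cref{cor:exp} gives $Q(E_2)=\Omega(q^{4/3}/\log q)$, against $O(q^{4/3})$ without any advice.

\section{Single-letter bounds for correlated halves}\label{sec:iid}
Let the halves be strings of length $m$ whose symbol pairs are i.i.d.\ with a fixed finite law $p$. In this section $(X,Y)$ denotes one such pair. We consider constant success probability, and put
\[
 T_Q=\min\{Q(E):p^{\otimes m}(E)\ge\tfrac12\}.
\]
Define $T_C$ likewise. The classical argument of \Cref{thm:fixed}, applied to typical sets, gives $\frac1m\ln T_C\to\max\{H(X),H(Y)\}$. Classically, only the marginals matter.

For a finite random variable $U$ jointly distributed with $(X,Y)$, write $I_1=I(XY;U)$ and $I_2=I(X;Y\mid U)$. Set
\[
 \ell=\min_U\bigl(I_2+\max(I_1,I_2)\bigr),\qquad \bar\ell=\min_U(I_1+2I_2).
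\]
By the support lemma~\cite{EK}, the alphabet of $U$ may be bounded. So both minima exist and are continuous in $p$.

\begin{theorem}[correlated halves]\label{thm:iid}
For every $p$,
\[
 \liminf\tfrac1m\ln T_Q\ge\tfrac13H(XY)+\tfrac16\ell.
\]
If $p(x,y)=p(y,x)$, then also
\[
 \limsup\tfrac1m\ln T_Q\le\tfrac13H(XY)+\tfrac16\bar\ell,
\]
and the following hold.
\begin{itemize}
\item[(i)] The upper bound is at most $1.1$ times the lower bound.
\item[(ii)] If $X$ and $Y$ are independent given a common function of each of them (a shared subkey), both bounds equal $\frac23H(X)-\frac16I(X;Y)$.
\item[(iii)] If the maximal correlation of $(X,Y)$ exceeds $\frac12$, the upper bound is strictly below $\frac23H(X)$, the exponent for independent halves with the same marginals.
\end{itemize}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:iid}. The attack guesses a string $u$ by amplitude amplification, and runs claw finding on the halves that are typical given $u$. For a shared subkey this is a quantum form of the three-subset attack~\cite{BoRe}. In general, $u$ takes the place of a shared subkey that the halves do not have.

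\section{Cryptographic applications}\label{sec:apps}
Our lower bounds apply to attacks that use the tables as black boxes. They say nothing about decoding, lattice reduction or representation techniques, and the quantum attacks need large quantum memory.

\paragraph{(A) I.i.d.\ coordinates.}
Let all coordinates have the same non-constant law, with R\'enyi entropies $H_\alpha$. For unstructured search, $s\to2H_{1/2}/H_{2/3}$ as $m\to\infty$~\cite{BGMN,SPKSM}. \Cref{cor:renyi}, with halves of equal length, and \Cref{thm:mov} give
\[
 s_{\rm fixed}\to\min\Bigl\{\frac{3H_{1/2}}{2H_{3/4}},\frac{2H_{1/2}}{H_{2/3}}\Bigr\},
 \qquad s_{\rm movable}\to\frac{3H_{2/3}}{2H_{3/4}}.
\]
\Cref{tab:apps} evaluates these limits. The Bernoulli rows model sparse secrets, and keys read through a symmetric cold-boot channel.

\begin{table}[h]\small
\caption{Limiting speedup exponents for the expected cost.}\label{tab:apps}
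\begin{tabular}{@{}lccc@{}}
\toprule
coordinate law&unstructured&fixed&movable\\
\midrule
$(1,4,6,4,1)/16$&2.04&1.55&1.52\\
$\mathrm{Ber}(0.25)$&2.07&1.58&1.53\\
$\mathrm{Ber}(0.05)$&2.48&2.06&1.66\\
$\mathrm{Ber}(0.01)$&3.10&2.86&1.84\\
$\mathrm{Ber}(0.001)$&4.40&4.40&2.15\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{(B) Related halves.}
Suppose a side channel reveals the XOR of two uniform key halves, with each bit flipped with probability $\delta\le\frac12$. After relabelling, the bit pairs have correlation $\rho=1-2\delta$. We measure exponents in bits per pair and write $h$ for the binary entropy. The classical exponent is $1$ for every $\delta$.

Hypercontractivity in its entropic form~\cite{Bon,Nair} states that $I(X;U)+I(Y;U)\le(1+\rho)I_1$. By \eqref{eq:ident} below, $I(X;Y)\le I_2+\rho I_1$. The right side is at most $\frac{1+\rho}2(I_2+\max(I_1,I_2))$, so $\ell\ge2I(X;Y)/(1+\rho)$.

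For the attack, take $U$ constant, or let $U=X$ when $X=Y$ and let $U$ be a fair coin otherwise. \Cref{thm:iid} places the quantum exponent between
\[
 \frac23-\frac{\rho\,(1-h(\delta))}{3(1+\rho)}
 \quad\text{and}\quad
 \min\Bigl\{\frac23,\ \frac{1-\delta}2+\frac23h\Bigl(\frac\delta2\Bigr)\Bigr\}.
\]
At $\delta=0.05$ it lies in $[0.553,0.588]$. Claw finding without the leakage has exponent $0.667$, and Grover search over the typical keys has exponent $0.643$.

\paragraph{What the numbers show.}
With a movable split, the classical attacker reaches the exponent $\frac12H_{2/3}$ of Montanaro's quantum algorithm. This confirms the caution of~\cite{SPKSM}: quantum \emph{enumeration} has no exponential advantage on such keys. The optimal quantum attack keeps one, and its speedup exponent is unbounded, growing like $\frac98\gamma^{-1/12}$ for $\mathrm{Ber}(\gamma)$ as $\gamma\to0$. For mildly biased keys, however, the exponent is close to $\frac32$.

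\section{Conclusion}
In the black-box meet-in-the-middle model, we determined the value of independent advice up to constants for a fixed split, and at the level of exponents for a movable one. For dependent halves, the classical cost sees only the marginals, while the quantum cost depends on the geometry of the likely keys. \Cref{thm:spec} captures this up to a logarithm for shared subkeys and for sufficiently strong expanders. We expect the upper bound of \Cref{thm:iid} to be the true exponent, but have not proved it.

\appendix
\section{Proof of the survival-function bound}\label{app:surv}
\begin{proof}[Proof of \Cref{lem:surv}]
Let $\mu$ be the uniform law on inputs $f\in\Zb_M^V$. Let $\mu_z$ be $\mu$ conditioned on the two cells of $z$ agreeing in every split. Under either law, an unintended collision has probability at most $|V|^2/M\le2^{-g}/64$. Repeat an optimal algorithm $O(g)$ times, and accept if it confirms a collision. This uses $T=O(gQ(E))$ queries. With $\eps=2^{-g}/32$, it accepts with probability at least $1-\eps$ under each $\mu_z$, $z\in E$, and at most $\eps$ under $\mu$. We may take it to be unitary up to the final measurement.

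Expand a vector-valued function of $f$ as $F=\sum_SF^S$, where $F^S$ collects the Fourier characters with support exactly $S$. Write $\|\cdot\|$ for the $L_2$ norm under $\mu$. Write $\|\cdot\|_z$ and $\langle\cdot,\cdot\rangle_z$ for the norm and inner product under $\mu_z$. If $F^S=0$ for all $S$ that expose $z$, then
\begin{equation}\label{eq:norm}
 \|F\|_z\le2^{g/2}\|F\|.
\end{equation}
To see this, sort the sets $S$ by the groups in which they contain a left cell of $z$. This splits $F$ into $2^g$ parts that are orthogonal under $\mu$. In each split, each part is independent of one of the two cells of $z$. It therefore has the same norm under $\mu_z$ as under $\mu$, and Cauchy--Schwarz gives \eqref{eq:norm}.

Put $A_zF=\sum_S\alpha_S(z)F^S$. For the current state $\psi(f)$ of the algorithm, define
\[
 \Psi=\sum_zw(z)\,\langle\psi,A_z\psi\rangle_z.
\]
Initially $\psi$ is constant, so $\Psi=w(E)$. Input-independent unitaries do not change $\Psi$. At the end, split $\psi$ into its rejecting and accepting parts. The first has $\|\cdot\|_z\le\sqrt\eps$, and the second has $\|\cdot\|\le\sqrt\eps$. By \eqref{eq:norm}, $|\Psi|\le2\cdot2^{g/2}\sqrt\eps\,w(E)\le w(E)/2$.

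At a query, split $\psi=\sum_j\psi_j$ by the queried cell. The query applies to $\psi_j$ a unitary that depends only on $f_j$. The multiplier $S\mapsto\alpha_{S\cup\{j\}}(z)$ acts only on the other coordinates of $f$, so it commutes with this unitary. Its contribution to $\Psi$ is therefore unchanged. The remaining multiplier $\Delta_{z,j}\colon S\mapsto\alpha_S(z)-\alpha_{S\cup\{j\}}(z)$ vanishes on sets that expose $z$. By \eqref{eq:norm}, Cauchy--Schwarz and Parseval, both before and after the query,
\begin{align*}
 &\Bigl|\sum_{z,j}w(z)\langle\psi_j,\Delta_{z,j}\psi_j\rangle_z\Bigr|\\
 &\qquad\le\sqrt{w(E)}\Bigl(2^g\sum_{z,j}w(z)\|\Delta_{z,j}\psi_j\|^2\Bigr)^{1/2}
 \le\sqrt{2^gw(E)\Lambda}.
\end{align*}
Hence $2T\sqrt{2^gw(E)\Lambda}\ge w(E)/2$.
\end{proof}

\section{Proof of the closure lemma}\label{app:closure}
\begin{proof}[Proof of \Cref{lem:closure}]
Put $D=64\bs^2/\lambda$. Starting from $v=\beta$, apply alternately
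\begin{equation}\label{eq:iter}
 u_x\leftarrow\varphi\Bigl(\frac{4d_{v^2}(x)}\lambda\Bigr),\qquad
 v_y\leftarrow\max\Bigl\{\beta_y,\varphi\Bigl(\frac{2d_{u^2}(y)}D\Bigr)\Bigr\}.
\end{equation}
The iterates increase to a fixed point $(u,v)$. Define $\kappa(x,y)=u_xv_y$. Properties (i) and (ii) are immediate from $v\ge\beta$ and $\lambda\ge2$.

\emph{The iterates stay small.} Let $n_B=2\lceil2\lambda R/k\rceil\le5\lambda R/k$ and $n_A=16\bs^2n_B/\lambda^2$. Then
\[
 n_An_B\le400\,\bs^2R^2/k^2=400|E|.
\]
Since $|Y|\le|E|$, a rectangle with sides at most $\lceil n_A\rceil$ and $n_B$ has area at most $401|E|$. If $v\in[0,1]^Y$ and $\|v\|^2\le n_B$, then $v^2$ is a convex combination of indicators of sets of size at most $n_B$. By convexity of $\|\Ad_{A\times Y}\diag(v^2)\Ad_{A\times Y}^{\mathsf T}\|$ in $v^2$,
\begin{equation}\label{eq:frac}
 \|\Ad_{A\times Y}\diag(v)\|\le\bs\qquad\text{whenever }|A|\le\lceil n_A\rceil.
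\end{equation}

Suppose $\|v\|^2\le n_B$, as holds initially. If the next $u$ were positive on a set $A$ of size $\lceil n_A\rceil$, then \eqref{eq:frac} would give
\[
 |A|\lambda/4<\sum_{x\in A}d_{v^2}(x)\le\bs\sqrt{|A|n_B},
\]
that is, $|A|<n_A$, a contradiction. So $|\supp u|<n_A$.

Next let $B=\{y:d_{u^2}(y)>D/2\}$. If $B$ had a subset of size $n_B/2$, summing over that subset would give $n_BD/4<\bs\sqrt{n_An_B/2}$. This says $n_B<8\bs^2n_A/D^2=n_B/32$, which is false. So $|B|<n_B/2$, and the next $v$ again satisfies $\|v\|^2\le\|\beta\|^2+|B|\le n_B$.

\emph{The iteration is stable.} Seeds form a convex set. Move $\beta$ along a segment at unit speed, and let dots denote derivatives. All iterates are Lipschitz along the segment. Almost everywhere, a ramp has derivative zero where it equals $0$ or $1$. Differentiating \eqref{eq:iter} and using the size bounds gives
\[
 \|\dot u\|\le\frac{8\bs}\lambda\|\dot v\|,\qquad
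 \|\dot v_{\rm next}\|\le1+\frac{4\bs}D\|\dot u\|\le1+\tfrac12\|\dot v\|.
\]
By induction, every $v$ is $2$-Lipschitz and every $u$ is $16\bs/\lambda$-Lipschitz. The same holds for their limits.

At the fixed point, $u_x<1$ implies $d_{v^2}(x)<\lambda/2$, and $v_y<1$ implies $d_{u^2}(y)<D$. Hence, almost everywhere,
\begin{align*}
 \|\dot\kappa\|&\le\Bigl(\sum_x\dot u_x^2\,d_{v^2}(x)\Bigr)^{1/2}+\Bigl(\sum_y\dot v_y^2\,d_{u^2}(y)\Bigr)^{1/2}\\
 &\le\sqrt{\lambda/2}\cdot\frac{16\bs}\lambda+2\sqrt D\le\frac{28\,\bs}{\sqrt\lambda}.\qedhere
\end{align*}
\end{proof}

\section{Proof of the single-letter bounds}\label{app:iid}
\begin{proof}[Proof of \Cref{thm:iid}]
Write $H=H(XY)$ and $I=I(X;Y)$. We use the identities
\begin{equation}\label{eq:ident}
\begin{gathered}
 H(X|U)+H(Y|U)=H-I_1+I_2,\\
 I-I_2=I(X;U)+I(Y;U)-I_1.
\end{gathered}
\end{equation}

\emph{Lower bound.} A set of probability $\frac12$ contains a $1/\mathrm{poly}(m)$ fraction of some joint type class whose type is within $o(1)$ of $p$. Let $E$ be this part. By continuity we may compute all entropies under that type. Then $e^{mH}/\mathrm{poly}(m)\le|E|\le e^{mH}$.

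Take a rectangle attaining $\sigma=\sigma(E)$, with nonnegative unit singular vectors $a$ and $a'$. Draw an edge $(X^m,Y^m)$ of the rectangle with probability $a_xa'_y/\sigma$. Its marginals are $a^2$ and $a'^2$, so
\[
 2\ln\sigma=2H(X^mY^m)-H(X^m)-H(Y^m).
\]
Let $\iota$ be uniform on $\{1,\dots,m\}$ and put $U=(\iota,X_{<\iota},Y_{<\iota})$. The law of $(X_\iota,Y_\iota)$ is the type. The chain rule and \eqref{eq:ident} give
\[
 H(X^mY^m)=m(H-I_1),\quad H(X^m)+H(Y^m)\ge m(H-I_1+I_2).
\]
The rectangle has area at most $e^{mH}$, so the second relation forces $I_2\le I_1$. Therefore $2\ln\sigma\le m(H-I_1-I_2)\le m(H-\ell)$. \Cref{thm:spec} now gives the exponent $\frac12H-\frac16(H-\ell)=\frac13H+\frac16\ell$.

\emph{Upper bound.} Let $U$ attain $\bar\ell$. Apply its channel to $(X,Y)$ or to $(Y,X)$ according to a fair coin, and append the coin to $U$. As $p$ is symmetric, this preserves $I_1$ and $I_2$ and makes $H(X|U)=H(Y|U)$.

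Draw $u$ i.i.d.\ from the law of $U$. Let $A_u$ and $B_u$ be the halves that are jointly typical with $u$. Up to arbitrarily small errors in the exponents, both sets have size at most $e^{mH(X|U)}$. To the same accuracy, every typical key lies in $A_u\times B_u$ with probability at least $e^{-mI_1}$, by the joint typicality lemma~\cite{EK}. Search $A_u\times B_u$ by (F1) and amplify by (F3). The resulting exponent is
\[
 \tfrac12I_1+\tfrac13(H-I_1+I_2)=\tfrac13H+\tfrac16\bar\ell.
\]

\emph{(i)} By \eqref{eq:ident}, $I_1+I_2\ge I$, so $\ell\ge I$. Comparing the two objectives gives $\ell\le\bar\ell\le\frac32\ell$. The choice $U=X$ gives $\bar\ell\le H(X)$, and hence $H=2H(X)-I\ge2\bar\ell-\ell$. If $\ell=0$ the bounds agree. Otherwise their ratio is
\[
 \frac{2H+\bar\ell}{2H+\ell}\le\frac{5\bar\ell-2\ell}{4\bar\ell-\ell}\le\frac{11}{10}.
\]

\emph{(ii)} Taking $U$ to be the shared subkey gives $I_1=I$ and $I_2=0$. So $\ell=\bar\ell=I$.

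\emph{(iii)} Let $\phi(X)$ and $\chi(Y)$ be centred, of unit variance, and attain the maximal correlation $\rho$. Then $\E[\chi|X]=\rho\phi$ and $\E[\phi|Y]=\rho\chi$. Let $U=\pm1$ with conditional probability $\frac12(1\pm\eps(\phi+\chi))$. Up to $O(\eps^4)$,
\[
 I_1=\eps^2(1+\rho),\qquad I(X;U)=I(Y;U)=\tfrac12\eps^2(1+\rho)^2.
\]
By \eqref{eq:ident}, $I_1+2I_2=2I+\eps^2(1+\rho)(1-2\rho)+O(\eps^4)$. For $\rho>\frac12$ and small $\eps$ this shows $\bar\ell<2I$. Finally, $\frac13H+\frac13I=\frac23H(X)$, which by (ii) is the exponent for independent halves.
\end{proof}
\end{document}
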